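# Self-Sustaining Falsehoods in Reciprocal Influence Networks with Expressed and Private Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a claim that nobody initially believes take over a population with reciprocal ties, and outlast those who planted it? We answer this for the threshold version of the expressed and private opinion model of Ye et al. For any mixture $p$ of finitely many personality types, an explicit linear program defines a number $\rho(p)$. On every reciprocal network, a vanishing share of confederates brings at most a share $\rho(p)+o(1)$ to express the claim. On bounded-range spatial networks, occasional truth-telling reduces the expected share essentially to this level in a time independent of the population size $n$. Both bounds are sharp for every rational $p$ outside a critical case. On suitably designed networks, boundedly many confederates come arbitrarily close to $\rho(p)$. On suitable bounded-range networks in the plane, $O(\sqrt n)$ temporary confederates do so, and at small truth-telling rates the claim survives them for a stretched exponential time. Idealised versions of Asch's two yielding types each have $\rho=0$ alone, but can have $\rho=1$ together. When they are equally frequent, demand the same majority and are placed at random, the critical majority for near-unanimity is $2/3$.

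## 1 Introduction

In Asch's experiments [2], a subject endorses a plainly false statement because a group of confederates endorses it first. Outside the laboratory, unpopular norms and official falsehoods appear to persist without confederates: the people who yield supply the pressure on one another [3,4]. When many of them privately reject what they take the majority to accept, the outcome is called pluralistic ignorance.

Ye, Qin, Govaert, Anderson and Cao [1] introduced a network model in which each individual has a private and an expressed opinion. It reproduces Asch's three kinds of subject: those who stay independent, those whose judgment is distorted, and those whose action alone is distorted. The authors left two related matters open. One is how network structure and a few extremists produce pluralistic ignorance. The other is the behaviour of their threshold variant, in which expressed opinions are binary.

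This paper determines, for the threshold variant on reciprocal networks, how far a falsehood can be spread by few confederates and how much of it can sustain itself in a spatial population.

### 1.1 Existing Work

*Private opinions and public actions.* Centola, Willer and Macy [4] obtained cascades of unpopular norms in simulations, using an explicit enforcement mechanism. Later analytical work treats coevolving actions and opinions [6], robust clusters and cascades in a given network [7], and the selection of individuals who must speak honestly [8].

*Contagion on one network.* Morris [9] proved that on an undirected network of bounded degree, a behaviour requiring a fixed share $q>1/2$ of one's neighbours cannot spread indefinitely from a finite group. Ellison [10] and Young [11] showed, under their noise models, that such a behaviour is displaced on rings and close-knit networks in a time independent of population size. Pęski [12] extended Morris's argument to random thresholds. These results suggest that reciprocity and locality protect a sceptical population. Our upper bounds adapt Morris's counting and Young's use of autonomous groups. A linear characterisation of contagion in the different setting of incomplete information is due to Oyama and Takahashi [13].

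*Several networks.* Multiple layers and heterogeneous responses are known to alter cascades. Existing results concern random networks [14,15] or the computation of spread in a given network [16]. We know of no exact bound over all reciprocal networks for a prescribed mixture of types that weight the layers differently.

*Reliable storage.* Directed local rules can store a bit despite noise, as shown by Toom [17] and, with a hierarchical rule, by Cirel'son [18]. Our construction in the plane follows Cirel'son's hierarchy. It is analysed by level reduction, a standard method in fault-tolerant computation [19]. We prove the version we need.

### 1.2 Contributions of This Paper

The model of [1] has two influence matrices. One carries persuasion and the other carries pressure to conform, matching the informational and normative influence of Deutsch and Gerard [5]. We show that individuals who weight these channels differently can transmit a falsehood in one direction, even when both matrices are symmetric and everybody demands a supermajority.

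We measure this effect by a linear program $\rho(p)$ in the type frequencies $p$.

- Theorem 1 shows that $\rho(p)$ bounds contagion on all reciprocal networks and persistence on all local ones.
- Theorem 2 shows that designed symmetric networks approach both bounds, for rational noncritical $p$. Two spatial dimensions suffice for persistence.
- Corollary 1 gives $\rho(p)$ in closed form for idealised Asch types.
- Theorem 3 shows, in an explicit parameter range, that the effect survives when the two yielding types are assigned at random after the network is built. The range is sharp in the balanced case.

Section 2 sets up the model, Section 3 states the general results, and Section 4 treats Asch's types. Proofs are in the appendices.

## 2 The Threshold Model Under Pressure to Conform

*Notations.* Vector inequalities are coordinatewise, $\mathbf 1=(1,1)$, and $|s|=\sum_k s_k$. Time is discrete.

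Individual $i\in\mathcal I=\{1,\dots,n\}$ has a private opinion $y_i\in[0,1]$ and an expressed opinion $\hat y_i\in\{0,1\}$. The value $0$ is the truth and $1$ is the falsehood. A network is a pair $W,M$ of row-stochastic matrices with the same zero pattern. Everyone's original opinion is $0$, so the anchoring term in [1] vanishes. The threshold model of [1, Section 4.4] then reads

$$y_i(t+1)=\lambda_iw_{ii}y_i(t)+\lambda_i\sum_{j\ne i}w_{ij}\hat y_j(t),\tag{1}$$

$$\hat y_i(t+1)=1\iff \phi_iy_i(t+1)+(1-\phi_i)\sum_jm_{ij}\hat y_j(t)>\tau_i.\tag{2}$$

Here $\lambda_i\in[0,1]$ is susceptibility, $\phi_i\in[0,1]$ is resilience, and $\tau_i\in\mathbb R$ is a threshold.

We add two perturbations. At each time $t\ge1$, each individual independently *slips* with probability $\varepsilon$ and expresses $0$ regardless of (2). A set $Z$ of *confederates* expresses $1$, regardless of (2) and of slips, from time $0$ until some time or forever. In a *truthful start*, all other initial values are $0$.

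There are finitely many *types*. Type $k$ specifies $\lambda_k,\phi_k,\tau_k$ and the self-weights $w_{ii}=w_k<1$ and $m_{ii}=m_k<1$, which are both zero or both positive. Confederates also have types. Put

$$\bar\lambda_k=\frac{\lambda_k}{1-\lambda_kw_k},\qquad b_k=(1-w_k,\,1-m_k),\qquad a=\max_k\lambda_kw_k<1.$$

A subscript $i$ on such a quantity refers to the type of $i$. The set of states with $0\le y_i\le\bar\lambda_i(1-w_{ii})$ is invariant and contains the truthful start. We consider only these states.

**Assumption 1 (Reciprocity).** There is a positive probability vector $\pi$ with $\pi_iw_{ij}=\pi_jw_{ji}$ and $\pi_im_{ij}=\pi_jm_{ji}$ for all $i,j$.

This includes every weighted undirected graph with $M=W$. It also includes every *symmetric* network, meaning that $W$ and $M$ are symmetric, for which we take $\pi$ uniform. The *composition* $p$ lists the $\pi$-mass of each type. The *prevalence* of the falsehood is

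$$F(t)=\sum_i\pi_i\hat y_i(t).$$

*Graphs.* Write $g_{ij}=(w_{ij},m_{ij})$ for $j\ne i$ and $g_{ii}=0$, so that $\sum_jg_{ij}=b_i$. A network is *$(R,\delta)$-local* if it can be partitioned into blocks of at most $R$ individuals so that $\sum\pi_ig_{ij}\le\delta\mathbf 1$, where the sum is over ordered pairs in different blocks.

A network has *range $D$ in the plane* if its members occupy sites of $\mathbb Z^2$, at most $D$ per site, and all ties have $\ell^\infty$-length at most $D$. Ties may cross. A randomly shifted grid of side $B$ cuts each tie with probability at most $2D/B$. Such a network is therefore $(DB^2,2D/B)$-local for every positive integer $B$.

### 2.1 Yield Regions

The *exposure* of $i$ at time $t$ is the vector $\sum_jg_{ij}\hat y_j(t)$. The *yield region* of type $k$ is

$$\mathcal Y_k=\{(\alpha,\beta):\ 0\le(\alpha,\beta)\le b_k,\quad \phi_k\bar\lambda_k\alpha+(1-\phi_k)\beta>\tau_k\}.$$

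It consists of the constant exposures that eventually make a truthful individual yield. It is convex, relatively open and upward closed in its rectangle. Call type $k$ *sceptical* if $b_k/2\notin\overline{\mathcal Y_k}$.

A vector $s\ge0$ of type masses is *self-supporting* if there are points $z_k\in\mathcal Y_k$, one for each $k$ with $s_k>0$, such that

$$\sum_ks_k(2z_k-b_k)\le0.\tag{3}$$

It is *weakly self-supporting* if this holds with $z_k\in\overline{\mathcal Y_k}$. Define

$$\rho(p)=\max\{|s|:\ 0\le s\le p,\ s\text{ weakly self-supporting}\}.$$

Appendix B.1 writes this as a finite linear program. Without self-weights, (3) says that the average of the points $z_k$ is at most $(1/2,1/2)$.

Call $p$ *critical* if $\rho(p)>0$ but no nonzero $s\le p$ is self-supporting. This is exceptional. Lowering all thresholds turns weak self-support into self-support, so at most one common shift of the thresholds makes a given $p$ critical.

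## 3 Analysis of the Opinion Dynamical System

### 3.1 A Ceiling on Every Reciprocal Network

**Theorem 1 (Upper bounds).** *There is a constant $C$, depending only on the types, such that the following hold for every network satisfying Assumption 1 and every set $Z$ of confederates.*

*(i) From a truthful start, whatever slips occur,*
$$F(t)\le\rho(p)+C\pi(Z)\qquad\text{for all }t.$$

*(ii) Suppose the network is $(R,\delta)$-local with $0<\delta\le1$, and let $L\ge1$ be an integer with $a^L\le\delta$. From any initial state,*
$$\mathbb EF(t)\le\rho(p)+C\big(\delta+\pi(Z)\big)+(1-\varepsilon^{RL})^{\lfloor t/L\rfloor}.$$

The reason is that a tie helps to convert only the later of its two endpoints. On average, converts can therefore draw on at most half of their weight in each channel, which is condition (3).

Part (ii) applies even to a population that has been forced into unanimity. Fix a range in the plane, a slip rate $\varepsilon>0$ and a tolerance $\eta>0$. Once the confederates leave, expected prevalence falls below $\rho(p)+\eta$ in a time independent of $n$.

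**Remark 1.** If everyone has the same sceptical type, then $\rho(p)=0$. If $M=W$, all exposures lie on the diagonal $\alpha=\beta$, and the proof applies with each $\mathcal Y_k$ replaced by its diagonal part. When all types are sceptical, Theorem 1 then holds with $0$ in place of $\rho(p)$. Thus a sceptical population is vulnerable in these two senses only if its members differ *and* its two matrices differ. By contrast, most qualitative conclusions for the linear model do not depend on the choice of $M$ [1, Remark 1].

### 3.2 The Ceiling Is Attained

**Theorem 2 (Sharpness).** *Let $p$ be rational and noncritical, and let $\eta>0$. There are constants $C,c>0$, independent of $n$ and $\varepsilon$, such that each statement below holds on some sequence of connected symmetric networks with composition $p$ and $n\to\infty$, from a truthful start.*

*(i) With $\varepsilon=0$, at most $C$ permanent confederates produce*
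$$F(t)\ge\rho(p)-\eta\qquad\text{for all }t\ge C\log n.$$

*(ii) The network has range $C$ in the plane. At most $C\sqrt n$ confederates act until a time $t_0\le Cn$, and nobody acts as a confederate afterwards. For every $\varepsilon\in[0,1]$,*
$$\mathbb EF(t)\ge\rho(p)-\eta-C\varepsilon\qquad\text{for }t_0\le t\le2^{n^c}.$$

The same number therefore governs contagion and persistence. In the plane, expected prevalence above $\rho(p)$ by a fixed margin lasts a bounded time. Any level below $\rho(p)$ can last a stretched exponential time, at a slip rate that does not shrink with $n$.

Condition (3) makes this possible because it allows the weight of a group to be divided into a part on which its members rely and a part on which others rely. Such groups can be wired along any doubly stochastic directed graph while every individual tie stays symmetric. In part (ii), that directed graph corrects errors. The errors it corrects are statements of the truth.

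**Remark 2.** A type with $\tau_k<0$ is a zealot, and its yield region is the whole rectangle. Hence the theorems also give the worst-case effect of a positive share of zealots.

## 4 Application to Asch's Experiments

### 4.1 Types of Individuals

We idealise the classification in [1, Table 1]. All thresholds are $1/2$ and all self-weights are zero. Fix $0<\phi<1/2<\lambda<1$.

| Type | Susceptibility | Resilience | Yields when |
|---|---|---|---|
| I: independent | $0$ | $1$ | never |
| J: distortion of judgment | $\lambda$ | $1$ | $\alpha>q_J=1/(2\lambda)$ |
| A: distortion of action | $0$ | $\phi$ | $\beta>q_A=1/(2-2\phi)$ |

The restrictions on $\lambda$ and $\phi$ say that J and A are sceptical but yield to a unanimous group. Type J says what it believes. Type A remains privately certain of the truth at all times.

### 4.2 Theoretical Analysis

**Corollary 1.** *No composition of these three types is critical, and*
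$$\rho(p)=\min\Big\{p_J+p_A,\ \frac{p_J}{\phi},\ \frac{p_A}{1-\lambda}\Big\}.$$

Removing either yielding type gives $\rho=0$. Without independents, $\rho=1$ exactly when $\phi\le p_J\le\lambda$.

For example, take $\phi=0.1$, $p_J=0.1$ and $p_A=0.9$. On the networks of Theorem 2(ii), with small $\eta$ and $\varepsilon$, almost everybody expresses the falsehood long after the confederates have gone. Almost everybody also sees near-unanimous support for it, since the mean local public opinion equals $F(t)$. Yet nine people in ten never believe it. With a smaller share of type J, near-unanimity cannot persist on reciprocal networks of any fixed range.

**Remark 3 (A lattice example).** A simple infinite network shows the effect with non-idealised types. Give J the parameters $(\lambda_i,\phi_i)=(0.9,0.9)$ and A the parameters $(0.1,0.1)$. Both are sceptical. Place one of each at every $x\in\mathbb Z^2$. For $e\in\{(0,0),(1,0),(0,1)\}$, let $W_0$ join $J_x$ to $A_{x+e}$ and let $M_0$ join $A_x$ to $J_{x+e}$, symmetrically with weight $1/3$. Put $W=0.95W_0+0.05M_0$ and $M=0.95M_0+0.05W_0$.

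Since $0.81\cdot0.95\cdot\frac23>\frac12$ and $0.9\cdot0.95\cdot\frac23>\frac12$, an individual at $x$ yields whenever two of the three opposite-type individuals at the sites $x+e$ express $1$. Reading the two types alternately in time, the process dominates Toom's north-east-centre majority rule with independent resets to $0$ at rate $\varepsilon$. Toom's theorem [17] states that, from all ones, the probability of a $0$ under this rule tends to zero with $\varepsilon$, uniformly in site and time. The same therefore holds here.

### 4.3 Randomly Assigned Types

Theorem 2 chooses where each type is placed. We now fix the network and the confederates first. Each individual is then independently of type J with probability $\mu\in(0,1)$, and of type A otherwise, with the idealised types of Section 4.1. Expectations include this assignment.

**Theorem 3 (Random placement).**

*(i) If $2\phi<\mu<2\lambda-1$, then for every $\eta>0$ the conclusion of Theorem 2(ii) holds, with $1$ in place of $\rho(p)$, on some sequence of connected symmetric networks.*

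*(ii) If $\dfrac{\phi}{\mu}+\dfrac{1-\lambda}{1-\mu}>1$, there is $c>0$ such that, on every reciprocal network and from a truthful start, $\mathbb EF(t)\le1-c+\pi(Z)$ for all $t$.*

In the balanced case $\mu=1/2$ and $q_J=q_A=q$, the two conditions become $q<2/3$ and $q>2/3$. For this population, the critical majority for near-unanimous contagion from a vanishing share of confederates is thus $2/3$. When $M=W$, no $q>1/2$ permits such contagion. When types can be placed deliberately, every $q<1$ does.

## 5 Conclusions

In the threshold model of expressed and private opinions, reciprocity bounds a falsehood by $\rho(p)$, and for rational noncritical $p$ this bound is sharp for both contagion and spatial persistence. A mixture of persuadable and conforming individuals can keep a falsehood alive without zealots or enforcement, although each kind alone would abandon it.

These are worst-case results, and the extremal networks are designed. The decay bound uses slips towards the truth only. We have not settled sharpness at critical compositions, or the gap between the two conditions of Theorem 3 outside the balanced case.

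## Appendix A: Preliminaries

### A.1 Supporting Lemmas

**Lemma 1.** *Let $t\ge L\ge1$, $a^L\le\gamma\le1$ and $0\le z\le b_i$.*

*(i) If the exposure of $i$ is at least $z$ throughout $[t-L,t-1]$, $(1-\gamma)z\in\mathcal Y_i$, and $i$ does not slip at $t$, then $\hat y_i(t)=1$.*

*(ii) If the exposure of $i\notin Z$ is at most $z$ throughout $[t-L,t-1]$, $(1-\gamma)z+\gamma b_i\notin\mathcal Y_i$, and $\hat y_i(t-1)=0$, then $\hat y_i(t)=0$.*

**Lemma 2.** *Under Assumption 1, for every $U\subseteq\mathcal I$ and $\gamma\in[0,1]$ there are a set $K\subseteq U$, called the core, and points $z_i\in\mathcal Y_i$ for $i\in U\setminus K$, such that*

$$(1-\gamma)\sum_{j\notin K}g_{ij}+\gamma b_i\notin\mathcal Y_i\qquad(i\in K),\tag{4}$$

$$\sum_{i\in U\setminus K}\pi_i(2z_i-b_i)\le\sum_{i\in U,\,j\notin U}\pi_ig_{ij}+\gamma\pi(U)\mathbf 1.\tag{5}$$

**Lemma 3.** *There is $C_0$, depending only on the types, with the following property. If $0\le s\le p$, $\delta\ge0$, $z_k\in\overline{\mathcal Y_k}$ whenever $s_k>0$, and $\sum_ks_k(2z_k-b_k)\le\delta\mathbf 1$, then $|s|\le\rho(p)+C_0\delta$.*

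A *cell* is a finite group of individuals, some of whom are designated *active*. It is *on* when all its active members express $1$.

**Lemma 4.** *Let $p$ be rational and noncritical, and let $\eta>0$. There are integers $d\ge2$ and $L\ge1$, and a cell of composition $p$ with active share at least $\rho(p)-\eta$, such that the following holds.*

*For every doubly stochastic matrix $P$ with zero diagonal, there is a symmetric network with one copy of the cell per index of $P$. Distinct individuals in cells $u,v$ are tied exactly when $P_{uv}+P_{vu}>0$. Say that a cell has a fault when one of its members slips. Then:*

$(\star)$ *Cell $u$ is on at time $t\ge L$ if it has no fault at $t$ and, at each time in $[t-L,t-1]$, the cells that are on have total weight at least $1-1/d$ in row $u$ of $P$.*

### A.2 Circuits

Fix $d\ge2$. A *circuit* of width $n_1$, a multiple of $d$, and depth $n_2\ge2$ has vertex set $\{1,\dots,n_1\}\times\mathbb Z_{n_2}$. The coordinates are called position and layer. Positions are divided into consecutive *groups* of $d$. Every vertex takes its inputs from the preceding layer, and each layer is of one of two kinds.

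- In a *wire layer*, each vertex has one input. The inputs are assigned by a product of disjoint transpositions of adjacent positions.
- In a *gate layer*, each vertex has as inputs the $d$ vertices in its group of positions.

Giving each vertex equal weights on its inputs defines a doubly stochastic matrix with zero diagonal.

An *$(L,\varepsilon)$-run* consists of random values $X_v(t)\in\{0,1\}$, equal to $1$ for $t\le0$, and random sets $E_v\subseteq\{1,2,\dots\}$ of fault times. The sets $E_v$ are independent over $v$, and $\Pr(t\in E_v)\le\varepsilon$. No independence over time is assumed. We require that $X_v(t)=1$ whenever $t\notin E_v$ and enough inputs equal $1$ throughout $[t-L,t-1]$. Here *enough* means the single input of a wire, or at least $d-1$ inputs of a gate.

**Lemma 5.** *There are integers $T\ge N\ge2$, depending only on $d$, and connected circuits $\Gamma_\ell$ of width $dN^\ell$ and depth $2T^\ell$, such that every $(L,\varepsilon)$-run on $\Gamma_\ell$ satisfies*
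$$\Pr(X_v(t)=0)\le C_1\varepsilon\qquad\text{for all $v$ and all }t\le2^{2^\ell}.$$
*The constant $C_1$ depends only on $d$ and $L$.*

## Appendix B: Proofs

### B.1 Proofs of Lemmas 1–3

*Lemma 1.* Write $z=(\alpha,\beta)$ and iterate (1) for $L$ steps. The coefficient of $y_i(t-L)$ is $(\lambda_iw_{ii})^L\le\gamma$. In case (i) this gives $y_i(t)\ge(1-\gamma)\bar\lambda_i\alpha$. In case (ii) it gives
$$y_i(t)\le\bar\lambda_i\big[(1-\gamma)\alpha+\gamma(1-w_{ii})\big].$$
Substitute into (2). The term $m_{ii}\hat y_i(t-1)$ is nonnegative in case (i) and zero in case (ii). ∎

*Lemma 2.* Begin with $K=U$. While some member of $K$ violates (4), delete the one of lowest index. For a deleted $i$, let $e_i=\sum_{j\notin K}g_{ij}$ just before its deletion, and put $z_i=(1-\gamma)e_i+\gamma b_i\in\mathcal Y_i$.

In $2e_i-b_i$, the vector $g_{ij}$ has a plus sign if $j\notin U$ or $j$ was deleted earlier, and a minus sign otherwise. Multiply by $\pi_i$ and sum over deleted $i$. Ties between two deleted individuals cancel by reciprocity, and ties to the final core contribute nonpositively. Thus
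$$\sum_{i\in U\setminus K}\pi_i(2e_i-b_i)\le\sum_{i\in U,\,j\notin U}\pi_ig_{ij}.$$
Since $2z_i-b_i=(1-\gamma)(2e_i-b_i)+\gamma b_i$, inequality (5) follows. ∎

*Lemma 3.* Each nonempty $\overline{\mathcal Y_k}$ is a polygon. Write $z_k$ as a convex combination of its vertices $v$. The largest possible $|s|$ is then the value of
$$\max\sum_{k,v}x_{kv}\quad\text{subject to}\quad x\ge0,\quad\sum_vx_{kv}\le p_k,\quad\sum_{k,v}x_{kv}(2v-b_k)\le\delta\mathbf 1.$$
For $\delta=0$ this value is $\rho(p)$. The dual minimises $\sum_kp_k\zeta_k+\delta(\xi_1+\xi_2)$ over $\zeta,\xi\ge0$ with $\zeta_k+\xi\cdot(2v-b_k)\ge1$ for all $k,v$. Its feasible polyhedron does not depend on $p$ or $\delta$. Apply weak duality at a vertex that is optimal for $\delta=0$, and let $C_0$ be the largest value of $\xi_1+\xi_2$ at a vertex. ∎

### B.2 Proof of Theorem 1

For (i), apply Lemma 2 with $U=\mathcal I\setminus Z$ and $\gamma=0$. By (1), (2), (4) and induction on $t$, every $i\in K$ satisfies
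$$y_i(t)\le\bar\lambda_i\sum_{j\notin K}w_{ij},\qquad \hat y_i(t)=0.$$
By reciprocity, the right side of (5) is at most $\pi(Z)\mathbf 1$. Average the points $z_i$ within each type, using convexity. Lemma 3 gives $\pi(U\setminus K)\le\rho(p)+C_0\pi(Z)$, and $F(t)\le\pi(U\setminus K)+\pi(Z)$.

For (ii), remove $Z$ from each block and apply Lemma 2 to what remains, with $\gamma=\delta$. Summed over blocks, the right sides of (5) are at most $(2\delta+\pi(Z))\mathbf 1$. The individuals outside all cores therefore have mass at most
$$\rho(p)+C_0\big(2\delta+\pi(Z)\big)+\pi(Z).$$

If a whole core expresses $0$ at $L$ consecutive times, Lemma 1(ii) and (4) show that it does so forever. In each of $\lfloor t/L\rfloor$ disjoint time intervals, slips cause this independently with probability at least $\varepsilon^{RL}$. Both parts follow with $C=2C_0+1$. ∎

### B.3 Proof of Lemma 4

*Choosing the active members.* If $\rho(p)=0$, take $s=0$. Otherwise let $s^0\le p$ be nonzero and self-supporting, and let $s^1$ attain $\rho(p)$.

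Multiply the points witnessing $s^0$ by a factor slightly below $1$. They remain in their yield regions, and (3) becomes strict in both coordinates. Mix $s^1$ with a small proportion of $s^0$, move the points witnessing $s^1$ slightly into their yield regions, and average within each type. Strictness of (3) is retained. It also survives a small decrease of the masses to rational values.

Finally, raise each coordinate of the points towards $b_k$ until equality holds. We obtain a rational $s\le p$ and points $z_k\in\mathcal Y_k$ with
$$|s|\ge\rho(p)-\eta,\qquad\sum_ks_k(2z_k-b_k)=0.$$

Choose $h$ so that all $hp_k$ and $hs_k$ are integers. The cell has $hp_k$ members of type $k$, of whom $hs_k$ are active. Choose $d\ge2$ so that, with $\gamma=1/d$, we have $(1-\gamma)^3z_k\in\mathcal Y_k$ whenever $s_k>0$. Choose $L$ with $a^L\le\gamma$.

*Choosing the weights.* Suppose a nonempty set $G$ of members has vectors $0\le z_i\le b_i$ with $\sum_{i\in G}(2z_i-b_i)=0$. With all operations coordinatewise, the array
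$$\frac{z_i\,(b_j-z_j)}{\sum_{l\in G}z_l}\qquad(i,j\in G)\tag{6}$$
has row sums $z_i$ and column sums $b_j-z_j$.

Let $H^0$ be block diagonal, using (6) for the active members with their points $z_k$, and for the other members with $z_i=b_i/2$. Let $H^1$ be (6) for the whole cell with $z_i=b_i/2$. Then $H=(1-\gamma)H^0+\gamma H^1$ is strictly positive, and $\sum_j(H_{ij}+H_{ji})=b_i$. For member $i$ of cell $u$ and member $j$ of cell $v$, set
$$g_{(u,i),(v,j)}=P_{uv}H_{ij}+P_{vu}H_{ji}.\tag{7}$$
This array is symmetric and has the stated support in both coordinates. Its row sums are $b_i$ because $P$ is doubly stochastic. Adding the self-weights gives a symmetric network.

Under the hypothesis of $(\star)$, an active member of type $k$ in cell $u$ has exposure at least $(1-\gamma)^2z_k$ throughout $[t-L,t-1]$. Lemma 1(i) gives $(\star)$. ∎

### B.4 Proof of Lemma 5

*Step 1: substitution.* Choose $r$ with $2^{r-1}\ge d$, and put
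$$N=d^r,\qquad S=(dN)^2,\qquad T=(r+1)(S+1).$$
Given a circuit $\Gamma$, form $\Gamma^+$ by replacing each vertex $v$ with a *gadget* of $T$ layers of $N$ vertices. The gadget has stages $0,\dots,r$, each with vertices labelled by $\{1,\dots,d\}^r$. Every stage vertex is followed by its own path of $S$ wires. The ends of the paths after stage $r$ are the *terminals*.

- The stage-$0$ vertex labelled $\sigma$ reads terminal $\sigma$ of the gadget of each input of $v$.
- For $j\ge1$, the stage-$j$ vertex labelled $\sigma$ is a gate. It reads the ends of the $d$ paths from stage $j-1$ whose labels agree with $\sigma$ outside coordinate $j$.

To lay out $\Gamma^+$ as a circuit, expand each position of $\Gamma$ into an interval of $N$ positions. Put stage $j\ge1$ in its gadget's interval, with labels that differ only in coordinate $j$ forming a group. For a wire layer of $\Gamma$, put stage $0$ in the same interval. For a gate layer, put the stage-$0$ vertices from each group of $\Gamma$ in the union of its $d$ intervals, grouped by label.

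Arrange the layer before each stage so that inputs occupy the required position or group. The intervening paths must then realise a permutation within disjoint intervals of length at most $dN$. This takes at most $S$ layers of adjacent transpositions, padded with identity layers.

Thus $\Gamma^+$ is a circuit, with width multiplied by $N$ and depth by $T$. Gadgets are connected, so $\Gamma^+$ is connected if $\Gamma$ is. Let $\Gamma_0$ consist of two gate layers of width $d$, and put $\Gamma_{\ell+1}=\Gamma_\ell^+$.

*Step 2: one gadget.* Consider an $(L,\varepsilon)$-run on $\Gamma^+$ and put $\Lambda=TL$. Fix $t$ and a vertex $v$ of $\Gamma$. Call a terminal *spoiled* if it is $0$ at some time in $[t-\Lambda,t-1]$. Suppose that:

- enough input gadgets of $v$ have at most one spoiled terminal each;
- in the gadget of $v$, faults during $[t-\Lambda,t]$ occur at no more than one vertex $v^*$.

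We claim that every terminal of $v$ equals $1$ at time $t$, except possibly one whose final path, including its stage-$r$ vertex, contains $v^*$.

Mark $v^*$ and the spoiled input terminals. Then, layer by layer, mark each wire with a marked input and each gate with at least two marked inputs. By induction, an unmarked vertex in the $j$th layer of the gadget equals $1$ throughout $[t-(T-j)L,t]$.

Apart from $v^*$, at most $d-1$ stage-$0$ vertices are marked. Indeed, each of them reads a spoiled terminal of one of the one or $d-1$ input gadgets covered by the hypothesis.

For $j\ge1$, different inputs of a stage-$j$ gate have disjoint ancestries within the gadget, since their labels differ in coordinate $j$. We include a vertex in its own ancestry. It follows that a marked stage-$j$ vertex whose ancestry avoids $v^*$ has at least $2^j$ marked ancestors at stage $0$.

A marked stage-$r$ vertex other than $v^*$ would have two marked inputs, and the ancestry of one of them would avoid $v^*$. This would require $2^{r-1}\ge d$ marked stage-$0$ vertices other than $v^*$, which is impossible. The claim follows.

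*Step 3: level reduction.* Set $X'_v(t)=1$ exactly when at most one terminal of $v$ takes the value $0$ during $[t-\Lambda,t]$. Put $t\in E'_v$ exactly when at least two vertices of its gadget have faults during $[t-2\Lambda,t]$. Gadgets are disjoint, so the sets $E'_v$ are independent. With $Q=3d^2NT^2$,
$$\Pr(t\in E'_v)\le\big(NT(2\Lambda+1)\varepsilon\big)^2\le(QL\varepsilon)^2.$$

Suppose $t\notin E'_v$ and enough inputs have $X'=1$ throughout $[t-2\Lambda,t-1]$. Step 2 applies at every time in $[t-\Lambda,t]$, with the same exceptional terminal. Hence $X'_v(t)=1$. Therefore $X'$ is a $(2TL,(QL\varepsilon)^2)$-run on $\Gamma$.

We also need to pass back from $X'$ to $X$. Suppose the gadgets of $v$ and its inputs have no faults during $[t-2\Lambda,t]$. Suppose also that all inputs of inputs of $v$ have $X'=1$ throughout $[t-2\Lambda,t-1]$. By Step 2, all terminals of the inputs of $v$ equal $1$ throughout $[t-\Lambda,t]$. Then no vertex in the gadget of $v$ is marked, so all equal $1$ at time $t$.

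Let $\Delta$ and $\Delta'$ be the largest probabilities of a zero in $X$ and $X'$, over all vertices and all times up to $t^*=2^{2^\ell}$. A union bound gives
$$\Delta\le3(d+1)NT\Lambda\varepsilon+2d^2\Lambda\Delta'\le QL(\varepsilon+\Delta').$$

*Step 4: iteration.* Reduce a run on $\Gamma_\ell$ a total of $\ell$ times. With $Q_j=QL(2T)^j$ and $\varepsilon_0=\varepsilon$,
$$\varepsilon_{j+1}=(Q_j\varepsilon_j)^2,\qquad\Delta_j\le Q_j(\varepsilon_j+\Delta_{j+1}),\qquad\Delta_\ell\le2d\,t^*\varepsilon_\ell.$$
The last inequality holds because a run is identically $1$ until its first fault.

Since $Q_jQ_{j+2}=Q_{j+1}^2$, the quantity $Q_{j+1}^2\varepsilon_j$ is squared at each step. Thus $\varepsilon_j\le(Q_1^2\varepsilon)^{2^j}$. Also $Q_j\le Q_1^{j+1}$, which gives $Q_0\cdots Q_j\le Q_1^{2^{j+1}}$. Put $\theta=Q_1^4\varepsilon$. If $\theta\le1/2$, then
$$\Delta_0\le\sum_{j<\ell}\theta^{2^j}+2d(2\theta)^{2^\ell}\le(2+4d)\theta.$$
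If $\theta>1/2$, the final bound is trivial. Take $C_1=(2+4d)Q_1^4$. ∎

### B.5 Proof of Theorem 2

Take the cell, of size $h$, and the constants $d,L$ from Lemma 4.

For (i), take sets of cells $V_0,\dots,V_\ell$ with sizes
$$\nu_0=d,\qquad\nu_{j+1}=\nu_j+\lfloor\nu_j/d\rfloor\quad(j<\ell-1),\qquad\nu_\ell=\nu_{\ell-1}.$$
Each row of $P$ in $V_{j+1}$ gives weight $1/\nu_{j+1}$ to every cell of $V_j$. Every row spreads its remaining weight evenly over $V_\ell$.

Columns outside $V_\ell$ sum to one. The remaining columns have equal sums, so they sum to one as well. Rows in $V_\ell$ have no remaining weight, so the diagonal is zero. Each row in $V_{j+1}$ gives $V_j$ total weight $\nu_j/\nu_{j+1}\ge1-1/d$.

Make all members of $V_0$ confederates. By $(\star)$, all cells in $V_j$ are on from time $jL$ onwards. The sizes grow geometrically, so $\ell=O(\log n)$. This proves (i).

For (ii), use the matrix of $\Gamma_\ell$, with $\ell\ge1$. Then $n=2dh(NT)^\ell$, and the depth is $n_2=2T^\ell$. Place the cell in position $x$ and layer $j$ at the site $(x,\min\{j,n_2-j\})$. There are at most $2h$ individuals per site, and ties have length at most $d$.

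Make all members of layer $0$ confederates through time $t_0=n_2L=O(n)$. Their number is $dhN^\ell=O(\sqrt n)$, because $T\ge N$.

Using the cell faults, define a run by setting $X_v(t)=1$ for $t\ge1$ exactly when the definition of a run requires it. This is an $(L,h\varepsilon)$-run. We claim that if $v$ is in layer $j\in\{0,\dots,n_2-1\}$ and $t\ge jL$, then $X_v(t)=1$ implies that cell $v$ is on at time $t$.

For $j=0$ and $t\le t_0$, the confederates ensure this. In every other case, induction on $t$ applies to the inputs of $v$ throughout $[t-L,t-1]$, and $(\star)$ gives the claim.

Lemma 5 now yields
$$\mathbb EF(t)\ge\rho(p)-\eta-C_1h\varepsilon\qquad\big(t_0\le t\le2^{2^\ell}\big).$$
Finally, $2^\ell\ge n^c$ for $c=\log2/\log(2dhNT)$. ∎

### B.6 Proof of Corollary 1

The least points of the closed yield regions are $(q_J,0)$ and $(0,q_A)$. Hence a nonzero $s$ is weakly self-supporting exactly when $s_I=0$ and $\phi\le s_J/|s|\le\lambda$.

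A total mass $x>0$ is therefore feasible exactly when some number lies both in $[\phi,\lambda]$ and in $[1-p_A/x,\ p_J/x]$. This is equivalent to the three inequalities $x\le p_J+p_A$, $x\le p_J/\phi$ and $x\le p_A/(1-\lambda)$.

If $\rho(p)>0$, both yielding types are present. Equal small masses are then self-supporting, with $z_J=(1,0)$ and $z_A=(0,1)$. ∎

### B.7 Proof of Theorem 3

*Part (i).* The hypothesis says that
$$\alpha_0:=\frac1{1+\mu}>q_J,\qquad\beta_0:=\frac1{2-\mu}>q_A.$$
Choose integers $d,\kappa\ge2$ so that $\gamma=1/d$ and $e=1/(\kappa-1)$ satisfy
$$e\le1-\alpha_0,\qquad3\gamma+e<\min\{\alpha_0-q_J,\ \beta_0-q_A\}.$$

A cell now consists of teams $G_1,G'_1,\dots,G_\kappa,G'_\kappa$ of $\nu$ individuals each, all active. Within the cell, join $G_i$ and $G'_i$ with $M$-weight $\beta_0/\nu$ per pair. Join $G'_i$ and $G_{i+1}$ with $W$-weight $\alpha_0/\nu$ per pair. Divide each member's remaining weight into a backward and a forward part:

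| Team | $W$ backward | $W$ forward | $M$ backward | $M$ forward |
|---|---|---|---|---|
| $G_1$ | $1$ | $0$ | $0$ | $1-\beta_0$ |
| $G_i$, $i>1$ | $1-\alpha_0-e$ | $e$ | $0$ | $1-\beta_0$ |
| $G'_i$, $i<\kappa$ | $0$ | $1-\alpha_0$ | $1-\beta_0$ | $0$ |
| $G'_\kappa$ | $1$ | $0$ | $1-\beta_0$ | $0$ |

In each channel, the backward and forward totals agree. As in (6), let $H_{ij}$ be the backward weight of member $i$ times the forward weight of member $j$, divided by this total. Join cells by (7), using the matrix of $\Gamma_\ell$. Finally, replace $(W,M)$ by
$$\big((1-\gamma)W+\gamma M,\ (1-\gamma)M+\gamma W\big).$$
The result is a connected symmetric network, and its two matrices have the same zero pattern.

Put $L=4\kappa$. Declare a fault at time $t$ if some team's share of type J differs from $\mu$ by more than $\gamma$, or if some member slips during $[t-L+1,t]$. To verify $(\star)$, list $4\kappa$ classes of members as follows:

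1. First come the J's of $G_1$, the A's of $G'_1$, the J's of $G_2$, and so on up to the A's of $G'_\kappa$.
2. Then come the J's of $G'_\kappa$, the A's of $G_\kappa$, the J's of $G'_{\kappa-1}$, and so on down to the A's of $G_1$.

Count only exposure from input cells that are on and from earlier classes. Up to a loss of at most $3\gamma+e$, the relevant coordinate of exposure is at least:

- $1$ for the J's of $G_1$ and $G'_\kappa$;
- $1-\beta_0+\beta_0\mu=\beta_0$ for the A's of $G'_i$;
- $1-\alpha_0+\alpha_0(1-\mu)=\alpha_0$ for the J's of $G_{i+1}$;
- $\beta_0$ for the A's of $G_i$, supplied by all of $G'_i$;
- $\alpha_0$ for the J's of $G'_i$ with $i<\kappa$, supplied by all of $G_{i+1}$.

By induction, the $j$th class expresses $1$ throughout $[t-L+j,t]$. This proves $(\star)$.

Fault sets are independent across cells. The probability of a fault at a given time is at most $\omega_\nu+2\kappa\nu L\varepsilon$, where $\omega_\nu\to0$ as $\nu\to\infty$ by the law of large numbers. The constant $C_1$ in Lemma 5 does not depend on $\nu$. Choose $\nu$ with $C_1\omega_\nu\le\eta$, and repeat the proof of Theorem 2(ii).

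*Part (ii).* Run the deletion process of Lemma 2 with $U=\mathcal I\setminus Z$ and $\gamma=0$. Put $z_i=0$ for individuals who are not deleted. As in B.2, $F(t)\le\pi(U\setminus K)+\pi(Z)$. Since $b_i=\mathbf 1$, inequality (5) gives
$$2\sum_i\pi_iz_i\le\big(\pi(U\setminus K)+\pi(Z)\big)\mathbf 1\le\mathbf 1.\tag{8}$$

Fix $i$ and condition on all other types. Let $B_i$ be the event that $i$ would be deleted under each of its two possible types. Until $i$ is deleted, the process agrees with the one in which its deletion is forbidden. That process does not depend on the type of $i$, and the exposure of $i$ is nondecreasing along it.

On $B_i$, the two possible values $z_i^J$ and $z_i^A$ are therefore comparable. If $z_i^J\le z_i^A$, the conditional mean of $z_i$ is at least $(q_J,(1-\mu)q_A)$. Otherwise it is at least $(\mu q_J,q_A)$. The linear form
$$\psi(\alpha,\beta)=\frac{\alpha}{(1-\mu)q_J}+\frac{\beta}{\mu q_A}$$
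takes the value $\psi_0=\frac1{1-\mu}+\frac1\mu-1$ at both points. At $(1/2,1/2)$ it takes the value $\psi_1=\frac{\lambda}{1-\mu}+\frac{1-\phi}{\mu}$. The hypothesis is precisely $\psi_1<\psi_0$.

Applying $\psi$ to (8) and taking expectations gives $\sum_i\pi_i\Pr(B_i)\le\psi_1/\psi_0$. Outside $B_i$, individual $i$ escapes deletion with conditional probability at least $\min\{\mu,1-\mu\}$. The statement follows with
$$c=\min\{\mu,1-\mu\}\,(1-\psi_1/\psi_0).\qquad∎$$
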